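# NECESSARY AND SUFFICIENT CONDITIONS IN THE ASYMPTOTIC THEORY OF SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression rests on an estimate of $\Lambda=E\{\operatorname{cov}(X|Y)\}$. Hsing and Carroll (1992) gave sufficient conditions for Li's two-slice estimate $\hat\Lambda_n$ to be $n^{1/2}$-consistent and asymptotically normal. We find the exact conditions, assuming only that the data are i.i.d., that $Y$ is real and that $X$ has fixed dimension and finite variance. Let $\varepsilon=X-E(X|Y)$, and let $\omega(h)$ be the mean squared increment at lag $h$ of the inverse regression curve on the quantile scale of $Y$. The estimate is $n^{1/2}$-consistent if and only if $E|\varepsilon|^4<\infty$ and $\omega(h)=O(h^{1/2})$. Moreover, $n^{1/2}(\hat\Lambda_n-\Lambda)$ has a centered normal limit if and only if the same holds with $o$ in place of $O$. We also characterize normal limits with nonzero mean, every slower polynomial rate, and $n^{1/2}$-consistency with slices of size about $n^\beta$, $0<\beta<1/2$. For Greenwood's statistic $T_n$ from an arbitrary distribution, we determine when $n^{1/2}(nT_n-A)$ converges in law for a constant $A$. That limit is always normal.

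*Key words and phrases.* Besov space, concomitants, dimension reduction, Greenwood's statistic, maxiset, sliced inverse regression, spacings.

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $Y$ is real, $X\in\mathbf R^p$ and $E|X|^2<\infty$. When $Y$ depends on $X$ through a few linear combinations, sliced inverse regression [Li (1991)] looks for them among the eigenvectors, relative to $\operatorname{cov}(X)$, of
$$\Lambda=E\{\operatorname{cov}(X|Y)\}.$$
For $p=1$, this parameter is also the residual variance of a nonparametric regression.

Sort the data on $Y$, breaking ties at random, and let $X_{(i)*}$ be the predictor that accompanies the $i$th smallest response. With $a^{\otimes2}=aa^T$, Li's two-slice estimate is
$$\hat\Lambda_n=n^{-1}\sum_{i=1}^{[n/2]}\{X_{(2i)*}-X_{(2i-1)*}\}^{\otimes2}.\tag{1.1}$$

Hsing and Carroll (1992) proved that (1.1) is $n^{1/2}$-consistent under three hypotheses:

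- $E|X|^4$ is finite;
- the variation of $E(X|Y=y)$ over any $n$ points of a bounded interval is $o(n^{1/4})$;
- in the tails, the increments of this curve are dominated by those of a suitable monotone function.

For asymptotic normality they added variation conditions on higher conditional moments. Zhu and Ng (1995) treated larger slices, and Zhu, Miao and Peng (2006) growing dimension, under hypotheses of the same type. Lin, Zhao and Liu (2018) used a related condition called sliced stability. All of these conditions are sufficient. Toward a converse, Hsing and Carroll showed that the rate $n^{-1/2}$ fails when $X$ is a monotone function of $Y$ with regularly varying tails of index less than 4.

This paper identifies all the distributions for which (1.1) converges at the rate $n^{-\gamma}$, $0<\gamma\le1/2$, and all those for which $n^{1/2}(\hat\Lambda_n-\Lambda)$ is asymptotically normal. One modulus of continuity replaces the variation and envelope conditions. On the Hölder scale, the smoothness needed drops from $3/4$ to $1/4$. A fourth moment is necessary for the residual $X-E(X|Y)$, but not for $X$.

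The exponent $1/4$ is familiar from minimax theory for quadratic functionals and variances [Bickel and Ritov (1988), Wang, Brown, Cai and Levine (2008)]. That theory concerns the worst member of a class, whereas our statements concern each distribution separately. In the language of Kerkyacharian and Picard (2002), we find a maxiset, for convergence in probability. Central limit theorems without smoothness are known for related nearest neighbor statistics centered at their own expectations [Devroye, Györfi, Lugosi and Walk (2018), Lin and Han (2022)]. Given those ideas, the sufficiency of our conditions is the easier half.

The main work is in the converses. A bound in probability does not control the bias, since a sample of size $n$ misses narrow spikes of the curve. Also, roughness pushes the estimate up while heavy tails typically push it down, so the two effects might cancel. We isolate the tails by redrawing single observations. We then compare local medians of the curve across sample sizes, which turns bounds in probability into bounds in $L^2$. The use of medians for such a purpose is borrowed from the theory of bounded mean oscillation [Strömberg (1979)]. The summation over scales is that of the classical inverse theorems of approximation [DeVore and Lorentz (1993)].

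When $X$ is a monotone function of $Y$, (1.1) is closely related to Greenwood's (1946) statistic
$$T_n=\sum_{i=1}^{n-1}\{X_{(i+1)}-X_{(i)}\}^2.\tag{1.2}$$
For uniform samples on $(0,1)$, Moran (1947) showed that
$$n^{1/2}(nT_n-2)\to_d N(0,4).\tag{1.3}$$
Extensions to other distributions impose regularity on the density; see Pyke (1965), Hall (1984) and Baryshnikov, Penrose and Yukich (2009). Hsing and Carroll obtained nonnormal limits, on other scales, for two classes of unbounded distributions. We find every distribution for which an analogue of (1.3) holds.

Section 2 treats the estimation of $\Lambda$, Section 3 treats $T_n$, and the Appendix holds the supporting lemmas. Our necessity statements concern $\Lambda$ itself and are not asserted for its eigenvectors. We do not classify the limit laws of $T_n$ on scales other than that of (1.3).

## 2. Asymptotics of the sliced estimates

Theorem 2.1 settles the rate of (1.1), and Theorem 2.2 its normal limits. Theorem 2.3 deals with growing slices. Proposition 2.4 verifies the conditions in regression models with an arbitrary link.

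Let $U$ be the randomized probability integral transform of $Y$. Then $U$ is uniform on $(0,1)$, and sorting on $U$ is sorting on $Y$ with ties broken at random. The law of $X$ given $U$ is its law given $Y$. Define
$$m(u)=E(X|U=u),\qquad \varepsilon=X-m(U),\qquad V(u)=\operatorname{cov}(X|U=u),\qquad v=\operatorname{tr}V.$$
We use $|\cdot|$ for the Euclidean norm of a vector or matrix. For square integrable $g$ on $(0,1)$, put
$$\omega_g(h)=\int_0^{1-h}|g(u+h)-g(u)|^2\,du.$$
Write $\omega=\omega_m$, so that $\omega$ is the trace of
$$W(h)=\int_0^{1-h}\{m(u+h)-m(u)\}^{\otimes2}\,du.$$
Limits in $h$ are taken as $h\downarrow0$, and limits in $x$ as $x\to\infty$. The letter $C$ denotes a constant that may change from line to line.

**THEOREM 2.1.** *Suppose that $E|X|^2<\infty$, and let $0<\gamma\le1/2$. Then $\hat\Lambda_n-\Lambda=O_p(n^{-\gamma})$ if and only if $\omega(h)=O(h^\gamma)$ and*
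$$\begin{cases}E|\varepsilon|^4<\infty,&\text{when }\gamma=1/2,\\ P(|X|>x)=O(x^{-2/(1-\gamma)}),&\text{when }\gamma<1/2.\end{cases}\tag{2.1}$$

When $E|\varepsilon|^4<\infty$, let $Z$ be the centered normal symmetric matrix such that, for every symmetric $D$, the variance of $\operatorname{tr}(DZ)$ is
$$\sigma^2(D)=\operatorname{var}(\varepsilon^TD\varepsilon)+2E\operatorname{tr}[\{DV(U)\}^2].$$
This is the limit found by Hsing and Carroll. Normal laws are allowed to be degenerate.

**THEOREM 2.2.** *Suppose that $E|X|^2<\infty$.*

(a) *$n^{1/2}(\hat\Lambda_n-\Lambda)$ converges in law to a normal matrix if and only if*
$$E|\varepsilon|^4<\infty,\qquad x^4P(|X|>x)\to0,\qquad h^{-1/2}W(h)\to L\tag{2.2}$$
*for some matrix $L$. The limit is then $Z+(\sqrt\pi/4)L$.*

(b) *It converges to a normal matrix with mean zero if and only if $E|\varepsilon|^4<\infty$ and $\omega(h)=o(h^{1/2})$.*

(c) *If it is bounded in probability, each of its subsequential limits has the form $Z+G$, where $G$ is nonnegative definite and independent of $Z$.*

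**REMARKS.** In these remarks $p=1$ and $E\varepsilon^4<\infty$.

(i) Let $Y$ be uniform and $m(u)=\sum_k2^{-ks}\cos(2^{k+1}\pi u)$, with $0<s<1$. Then $\omega(h)$ is of exact order $h^{2s}$. The estimate is $n^{1/2}$-consistent exactly when $s\ge1/4$, and has a centered normal limit exactly when $s>1/4$. The variation condition of Hsing and Carroll requires $s>3/4$.

(ii) For monotone $m$, the sum of squared increments of $m$ over the sample is at most its squared range. Lemma A.1 therefore gives $\omega(h)=o(h^{1/2})$ for $m(u)=\{u\log(e/u)\}^{-1/4}$. The limit is then $Z$, although $EX^4=\infty$.

(iii) For $m(u)=u^{-1/4}$, the same argument gives $n^{1/2}$-consistency. By (2.2), there is no normal limit.

We need the intensities of the pairs $(U_{(2i-1)},U_{(2i)})$. Points $x<y$ form a pair when no observation lies between them and an even number lie below. The intensity is therefore
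$$k_n(x,y)=\tfrac12n(n-1)\{(1-y+x)^{n-2}+(1-y-x)^{n-2}\}.\tag{2.3}$$
The second term is no larger than the first in absolute value, and is nonnegative for even $n$. Similarly, for $x<y<x'<y'$ the joint intensity of two pairs is
$$k_n^{(2)}=\tfrac14n(n-1)(n-2)(n-3)\sum_{\pm,\pm}\{(1-y')\pm x\pm(x'-y)\}^{n-4}\le n^4.\tag{2.4}$$

**PROOF OF THEOREM 2.1.** Put $r=2/(1-\gamma)$ and $b_n=n^{1-\gamma}=n^{2/r}$. If the stated rate holds, then (2.1) follows by applying Lemma A.2 (for $\gamma<1/2$) or Lemma A.3 (for $\gamma=1/2$) to each diagonal entry. We may thus assume (2.1) in both directions.

Let $\Delta$ denote a difference within a pair, and write
$$n\hat\Lambda_n=A_n+B_n+G_n,\qquad A_n=\sum(\Delta\varepsilon)^{\otimes2},\qquad G_n=\sum(\Delta m)^{\otimes2},$$
where $B_n$ is the sum of the cross products. We claim that
$$\sum_{i=1}^n(\varepsilon_i^{\otimes2}-\Lambda)=O_p(b_n),\qquad\max_i|\varepsilon_i|^2=O_p(b_n),\qquad\sum_{i=1}^nv(U_i)^2=O_p(b_n^2).\tag{2.5}$$
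For $\gamma=1/2$ this is immediate.

For $\gamma<1/2$, recall that when $s>1$ the bound $P(|\xi|>x)=O(x^{-s})$ is equivalent to $E|\xi|1_A\le CP(A)^{1-1/s}$ for all events $A$. It is therefore preserved by conditional expectation. Hence $m(U)$ and $\varepsilon$ have tails $O(x^{-r})$, while $|\varepsilon|^2$ and $v(U)$ have tails $O(x^{-r/2})$. Since $1<r/2<2$, truncation at a large multiple of $b_n$ gives (2.5).

Given the $U_i$, the products $\varepsilon_{(2i)*}\varepsilon_{(2i-1)*}^T$ are independent and centered, and their second moments sum to at most $\sum v(U_i)^2$. Thus $A_n-n\Lambda=O_p(b_n)$. In the same way,
$$E(|B_n|^2\mid U_1,\dots,U_n)\le8\operatorname{tr}G_n\,\max_iv(U_i),\tag{2.6}$$
so that $|B_n|=O_p(1)(b_n\operatorname{tr}G_n)^{1/2}$.

It follows that $n(\hat\Lambda_n-\Lambda)=O_p(b_n)$ if and only if $\operatorname{tr}G_n=O_p(b_n)$. By Lemma A.1, applied to each coordinate of $m$, this is equivalent to $\omega(h)=O(h^\gamma)$. □

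**PROOF OF THEOREM 2.2.** By Theorem 2.1, we may assume throughout that $E|\varepsilon|^4<\infty$ and $\omega(h)=O(h^{1/2})$. Then $G_n=O_p(n^{1/2})$ and $\max v(U_i)=o_p(n^{1/2})$. With $Z_n=n^{-1/2}(A_n-n\Lambda)$, (2.6) gives
$$n^{1/2}(\hat\Lambda_n-\Lambda)=Z_n+n^{-1/2}G_n+o_p(1).\tag{2.7}$$
By Lemma A.4, $Z_n\to_dZ$. Lemma A.2, applied to the coordinates of $m(U)$, gives $P\{|m(U)|>x\}=O(x^{-4})$.

For $\eta>0$, let $E_n=\{u:|m(u)|>\eta n^{1/4}\}$. This set has measure $O(1/n)$. Write $G_n=G_n^++G_n^-$, where $G_n^+$ collects the pairs that have a member in $E_n$.

*Step 1: the small terms concentrate.* We show that
$$\lim_{\eta\to0}\limsup_{n\to\infty}n^{-1/2}E|G_n^--EG_n^-|=0.\tag{2.8}$$
By (2.3), the pairs longer than $K/n$ contribute at most $Cn^{1/2}\int_K^\infty t^{1/2}e^{-t/2}dt$ in mean. For the remaining pairs, let $\phi(x,y)$ be one entry of
$$\{m(y)-m(x)\}^{\otimes2}\,1\{x,y\notin E_n,\ 0<y-x\le K/n\}.$$
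Then $|\phi|\le4\eta^2n^{1/2}$ and $n^2\iint|\phi|\le C_Kn^{1/2}$. The variance of the sum of $\phi$ over the pairs is
$$\iint\phi^2k_n+\iiiint\phi(x,y)\phi(x',y')\{k_n^{(2)}-k_n(x,y)k_n(x',y')\},$$
where $k_n^{(2)}$ is extended symmetrically and vanishes for overlapping intervals. The first term is at most $C_K\eta^2n$.

Suppose the two intervals are at least $R/n$ from each other and from 0 and 1. Then (2.3) and (2.4) bound the expression in braces by $n^4\{Ce^{-R}+o(1)\}$. Indeed, the leading terms agree asymptotically, and every other term has a base of absolute value at most $1-2R/n$.

Otherwise one interval is confined, given the other, to a set of endpoints of area at most $CK(K+R)/n^2$. On that set we use $|\phi|\le4\eta^2n^{1/2}$, and we bound the braces by $n^4$.

The variance is thus at most $C_Kn\{e^{-R}+\eta^2(1+R)+o(1)\}$. Letting $n\to\infty$, $\eta\to0$, $R\to\infty$ and $K\to\infty$, in that order, proves (2.8).

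*Step 2: the large terms are asymptotically independent of $Z_n$.* By (2.8) and Lemma A.4, part (c) will follow once we show that
$$E\Big[H_n\exp\Big\{in^{-1/2}\sum_l\psi(U_l)\Big\}\Big]-e^{-E\psi^2(U)/2}\,EH_n\to0.\tag{2.9}$$
Here $\eta$ is fixed, $\psi$ is bounded with mean zero, and $H_n$ is any function of $G_n^+$ with $|H_n|\le1$.

Condition on the sample points in $E_n$ and, for each of them, on the nearest sample points outside $E_n$ on either side. This reveals $k=O_p(1)$ points. The other $n-k$ points are i.i.d. with a law $P_0$ that is uniform on a set of measure $1-o_p(n^{-1/2})$.

Now $H_n$ depends only on the parities of the numbers of unrevealed points to the left of the points in $E_n$. It is therefore a linear combination of at most $2^k$ products
$$\prod_l\{1-2\cdot1_J(U_l)\},$$
taken over the unrevealed points, with coefficients of modulus at most 1. Replacing $J$ by its complement if necessary, we may assume that $t=P_0(J)\le1/2$.

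With $z_n=\int e^{i\psi/\sqrt n}dP_0$, we have
$$\int(1-2\cdot1_J)e^{i\psi/\sqrt n}\,dP_0=z_n\{1-2t+O(tn^{-1/2})\}.$$
Since $nt(1-t)^{n-k-1}$ is bounded, the $(n-k)$th power of the right side is $z_n^{n-k}\{(1-2t)^{n-k}+O(n^{-1/2})\}$, uniformly in $t$. Here $(1-2t)^{n-k}$ is the conditional mean of the product, and $z_n^{n-k}\to_pe^{-E\psi^2(U)/2}$. The revealed points contribute $o_p(1)$ to the exponent in (2.9). This proves (2.9), and hence (c).

*Step 3: normal limits.* Suppose that (2.7) has a normal limit, and let $G$ be any subsequential limit of $n^{-1/2}G_n$. By (c), the characteristic function of $a^TGa$ is a ratio of two normal characteristic functions. So $a^TGa$ is normal. Being nonnegative, it is constant.

Thus $n^{-1/2}G_n$ converges in probability to the mean of the normal limit. Lemma A.2 now yields
$$x^4P\{|m(U)|>x\}\to0.\tag{2.10}$$
As $E|\varepsilon|^4<\infty$, this is equivalent to the tail condition in (2.2).

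It remains to study $G_n$ under (2.10). For each $\eta$,
$$E\operatorname{tr}G_n^+\le4n\int_{E_n}|m|^2=o(n^{1/2}).$$
Together with (2.8), this gives $G_n-EG_n=o_p(n^{1/2})$. The second term of (2.3) contributes to $EG_n$ at most
$$2n\int_0^1\{u^{n-1}+(1-u)^{n-1}\}|m(u)|^2du\le4\eta^2n^{1/2}+o(n^{1/2}).$$
Since $\eta$ is arbitrary,
$$n^{-1/2}G_n=\tfrac12n^{3/2}\int_0^1(1-h)^{n-2}W(h)\,dh+o_p(1).$$
Apply Lemma A.5 to $a^Tm$ for each vector $a$. The right side converges if and only if $h^{-1/2}W(h)$ has a limit $L$, and its limit is then $\frac12\Gamma(3/2)L$. This proves both directions of (a).

Necessity in (b) is the case $L=0$. Sufficiency in (b) follows from (2.7) and Lemma A.1. □

Next divide the sorted sample into consecutive slices of nonrandom sizes $n_j\ge2$, with $\sum n_j=n$. The weighted average of the sample covariance matrices of the slices is
$$\hat\Lambda_n^*=n^{-1}\sum_j\frac1{n_j-1}\sum_{i<l\text{ in slice }j}\{X_{(i)*}-X_{(l)*}\}^{\otimes2}.\tag{2.11}$$
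For even $n$ and $n_j\equiv2$, this is (1.1). The next result gives the exact smoothness that larger slices require.

**THEOREM 2.3.** *Suppose that $E|X|^2<\infty$ and that $n^\beta\le n_j\le2n^\beta$ for all $j$ and all large $n$, where $0<\beta<1/2$. Put $\gamma=1/(2-2\beta)$. Then $n^{1/2}(\hat\Lambda_n^*-\Lambda)=O_p(1)$ if and only if $E|\varepsilon|^4<\infty$ and $\omega(h)=O(h^\gamma)$. There is a centered normal limit if and only if $E|\varepsilon|^4<\infty$ and $\omega(h)=o(h^\gamma)$. In that case*
$$\hat\Lambda_n^*=n^{-1}\sum_i\varepsilon_i^{\otimes2}+o_p(n^{-1/2}).$$

**PROOF.** Put $c=n^\beta$, and let $G_n^*$ be $n\hat\Lambda_n^*$ computed with $m(U_i)$ in place of $X_i$.

Suppose that $\varepsilon$ has tails $O(x^{-4})$. Then $\max v(U_i)=O_p(n^{1/2})$ and $\sum v(U_i)^2=O_p(n\log n)$. The sum of the products of distinct residuals in $n\hat\Lambda_n^*$ has conditional second moment at most $Cc^{-1}\sum v(U_i)^2=o_p(n)$. Bounding the other cross products as in (2.6), we get
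$$n\hat\Lambda_n^*=\sum_i\varepsilon_i^{\otimes2}+G_n^*+O_p(1)\{\operatorname{tr}G_n^*\max_iv(U_i)\}^{1/2}+o_p(n^{1/2}).\tag{2.12}$$

If $\hat\Lambda_n^*$ is $n^{1/2}$-consistent, Lemma A.2 shows that $X$, and hence $\varepsilon$, has tails $O(x^{-4})$. Taking traces in (2.12) then bounds $\sum(|\varepsilon_i|^2-\operatorname{tr}\Lambda)$ from above by $O_p(n^{1/2})$. If $E|\varepsilon|^4$ were infinite, the tail bound would put $|\varepsilon|^2$ in the domain of attraction of the normal law, with norming constants of larger order than $n^{1/2}$ [Feller (1971), Section XVII.5]. This contradicts the upper bound.

We may therefore assume that $E|\varepsilon|^4<\infty$. By (2.12), $n^{1/2}$-consistency is equivalent to $G_n^*=O_p(n^{1/2})$. A centered normal limit is equivalent to $G_n^*=o_p(n^{1/2})$, because a nonnegative definite limit with mean zero vanishes.

Let $N_h$ be binomial with parameters $n-2$ and $h$. Then $P(N_h<2c)\le e^2Ee^{-N_h/c}\le e^{2-nh/(4c)}$, so
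$$E\operatorname{tr}G_n^*\le\frac{Cn^2}{c}\int_0^1e^{-nh/(4c)}\omega(h)\,dh.$$
Since $(c/n)^\gamma=n^{-1/2}$, both conditions on $\omega$ are sufficient.

For necessity we may take $p=1$. Fix an integer $N$ with $N^{1-\beta}>12$, and consider $n=N^k$ for large $k$. Choose $b=\delta_kn^{1/2}$ with $P(G_n^*>b)\le1/8$. In the $O$ case take $\delta_k$ constant. In the $o$ case take $\delta_k\downarrow0$ so slowly that $\delta_{k+1}/\delta_k\to1$.

The largest $U$'s of all slices but the last cut $(0,1)$ into intervals. With probability tending to 1, all their lengths lie between $c/(2n)$ and $3c/n$. Fix such a partition for which $G_n^*\le b$ has conditional probability at least $1/2$.

Given the partition, the remaining points of each slice are i.i.d. uniform on its interval. Form at least $c/4$ disjoint couples $(U,U')$ from them in each slice. Consider the sum of $\min[\{m(U)-m(U')\}^2,b]$ over all couples. It is at most $2G_n^*$, and its variance is at most $b$ times its mean. By Chebyshev's inequality, its mean is at most $6b$. Let $m_k$ equal a median of $m$ on each interval. Inequality (A.1) gives
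$$\int_0^1\min\{(m-m_k)^2,b\}\le Cb/n.$$
The same bound holds at level $k+1$, and hence
$$\int_0^1\min\{(m_{k+1}-m_k)^2,b\}\le Cb/n.\tag{2.13}$$

To each interval $I$ of level $k+1$, assign an interval $I^*$ of level $k$ that covers at least half of it. By the choice of $N$, this assignment is possible, order preserving and onto. From (2.13),
$$\sum_I\min[\{m_{k+1}(I)-m_k(I^*)\}^2,b]\le Cb/c<b.$$
So the truncation in this sum can be dropped.

Let $s_k^2$ be the sum of the squared jumps of $m_k$. The last bound implies $s_{k+1}\le s_k+C(b/c)^{1/2}$. Since $\beta<1/2$, the ratio $b/c$ grows geometrically in $k$, and therefore $s_k^2\le Cb/c$. Each $I$ meets at most two intervals of level $k$, so $\sup(m_{k+1}-m_k)^2\le Cb/c<b$. The truncation in (2.13) can thus be dropped too.

As $m_k\to m$ in measure, summing over levels gives $\|m-m_k\|_2^2\le Cb/n$. For $h\le c/(2n)$, it follows that
$$\omega(h)\le8\|m-m_k\|_2^2+2hs_k^2\le C\delta_kn^{-1/2}.$$
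Taking the largest $k$ with $h\le c/(2n)$ yields $\omega(h)\le C\delta_kh^\gamma$. □

**PROPOSITION 2.4.** *Let $Y=\rho(X)+\tau$, where $\rho$ is any measurable function, and $\tau$ is independent of $X$ and has a density with finite Fisher information for location. If $X$ and $Y$ have finite moments of all orders, then $\omega(h)=O(h^\gamma)$ for every $\gamma<2/3$. Hence the centered normal limits of Theorem 2.2 and, for $\beta<1/4$, of Theorem 2.3 hold.*

**PROOF.** Let $B\ge1\ge\delta>0$. Put $x^B=x1\{|x|\le B\}$ and $m_B(y)=E(X^B|Y=y)$. Let $s(x,y)$ be the square root of the density of $\tau$ at $y-\rho(x)$, and let $\bar s$ be its average in $y$ over cells of length $\delta$. Define
$$f=\int s^2dP_X,\qquad d^2=\int(s-\bar s)^2dP_X,\qquad\bar m=\frac{\int x^B\bar s^2dP_X}{\int\bar s^2dP_X},$$
with $0/0=0$. Then $f$ is the density of $Y$, and Poincaré's inequality gives $\int d^2(y)\,dy\le C\delta^2$. Also,
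$$f|m_B-\bar m|=\Big|\int(x^B-\bar m)(s^2-\bar s^2)\,dP_X\Big|\le2Bd\,(2f^{1/2}+d).$$
Use this where $d^2\le f$, and use $|m_B-\bar m|\le2B$ elsewhere. In both cases $f|m_B-\bar m|^2\le36B^2d^2$.

The step function $\bar m1_{[-B,B]}$ has $O(B/\delta)$ jumps, each of size at most $2B$, and this remains true on the quantile scale. Therefore
$$\omega(h)\le C\{E|X-X^B|^2+B^2P(|Y|>B)+B^2\delta^2+B^3h/\delta\}.$$
Take $\delta=h^{1/3}$ and $B=h^{-\kappa}$, with $\kappa>0$ small. □

## 3. Asymptotics of Greenwood's statistic

In this section $X_1,\dots,X_n$ are i.i.d. from an arbitrary distribution on the line. Let $Q$ be its quantile function and write $X_i=Q(U_i)$. We first compare (1.2) with the nonrandom sum
$$t_n=\sum_{k=1}^{n-2}\{Q((k+1)/n)-Q(k/n)\}^2.$$

**LEMMA 3.1.** *For every real $\alpha$, $T_n=O_p(n^\alpha)$ if and only if $t_n=O(n^\alpha)$.*

**PROOF.** Divide $(0,1)$ into $n$ equal cells. Retain a term of $t_n$ if its cell is empty and both end cells are occupied. The retained sum is at most $\min(T_n,t_n)$, and its mean is at least $c_0t_n$ for a constant $c_0>0$. Hence $P(T_n\ge c_0t_n/2)\ge c_0/2$, which proves necessity.

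For sufficiency use $Mn$ cells. With probability at least $1-2/M$, both end cells are empty. On that event, the Cauchy–Schwarz inequality bounds $T_n$ by a weighted sum of the terms of $t_{Mn}$. The weight of a cell is the total number of cells, with multiplicity, met by the gaps that meet it. Each weight has mean at most $CM$, and Markov's inequality applies. □

For $s=2$ or $4$, introduce the condition
$$Q\text{ is absolutely continuous on }(0,1),\text{ and }q=Q'\text{ satisfies }\int_0^1q^s<\infty.\tag{$\mathrm Q_s$}$$
For a density $f$ that is positive on an interval and zero elsewhere, $(\mathrm Q_s)$ says that $f^{1-s}$ is integrable over that interval.

**THEOREM 3.2.** *The following statements hold for every distribution on the line.*

(a) *$nT_n=O_p(1)$ if and only if $(\mathrm Q_2)$ holds. Then $nT_n\to_p2\int q^2$.*

(b) *$n^{1/2}(nT_n-a_n)=O_p(1)$ for some bounded sequence of constants $a_n$ if and only if $(\mathrm Q_4)$ holds. Then*
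$$n^{3/2}(T_n-ET_n)\to_dN(0,\sigma_q^2),\qquad\sigma_q^2=8\int q^4-4\Big(\int q^2\Big)^2.$$

(c) *$n^{1/2}(nT_n-A)=O_p(1)$ for some constant $A$ if and only if $(\mathrm Q_4)$ holds and $\omega_q(h)=O(h^{1/2})$.*

(d) *$n^{1/2}(nT_n-A)$ converges in law for some constant $A$ if and only if $(\mathrm Q_4)$ holds and $h^{-1/2}\omega_q(h)$ has a finite limit $\ell$. Then $A=2\int q^2$, and the limit law is $N(-\sqrt\pi\,\ell/2,\ \sigma_q^2)$.*

**PROOF.** *Necessity in* (a). By Lemma 3.1, $nt_n$ is bounded. This number is the integral of the squared derivative of the linear interpolant of $Q$ at $1/n,\dots,1-1/n$. The interpolants converge to $Q$ at its continuity points. Weak compactness in $L^2$ and the monotonicity of $Q$ give $(\mathrm Q_2)$.

*The mean.* Points $s<t$ lie in the same interior gap with probability $(1-t+s)^n-(1-t)^n-s^n$. Under $(\mathrm Q_2)$, integrating against $2q(s)q(t)$ gives
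$$\begin{aligned}ET_n={}&\int_0^1(1-h)^n\Big\{2\int_0^1q^2-\omega_q(h)-\int_0^hq^2-\int_{1-h}^1q^2\Big\}dh\\&-E\{Q(U_{(1)})-Q(0+)\}^2-E\{Q(1-)-Q(U_{(n)})\}^2.\end{aligned}$$
Under $(\mathrm Q_4)$, Hölder's inequality gives $\int_0^hq^2=o(h^{1/2})$ and $\int_0^hq=o(h^{3/4})$, and likewise at the other end. Hence
$$n^{1/2}\Big(nET_n-2\int q^2\Big)=-n^{3/2}\int_0^1(1-h)^n\omega_q(h)\,dh+o(1).\tag{3.1}$$

*Sufficiency in* (a) *and* (b). First let $q$ take the value $q_j$ on the $j$th of $M$ equal cells, and let $N_j$ be the cell counts. Gaps that cross a cell boundary contribute $O_p(n^{-2})$. Given the counts, the cells hold independent uniform samples. By (1.3),
$$T_n=M^{-2}\sum_jq_j^2\{2N_j^{-1}+2N_j^{-3/2}\xi_{nj}\}+O_p(n^{-2}),$$
where the $\xi_{nj}$ are asymptotically standard normal and independent of each other and of the counts. The multinomial central limit theorem now shows that $n^{1/2}(nT_n-2\int q^2)$ is asymptotically centered normal, with variance
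$$4\int q^4+4\operatorname{var}\{q^2(U)\}=\sigma_q^2.$$
By (3.1), the same limit holds with centering at the mean.

To pass to general $q$, let $T_n[a,b]$ be the sum of $(\int_Ia)(\int_Ib)$ over the interior gaps $I$. Put $J_i=(U_{(i-1)},U_{(i+1)})$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. For $s=2$ or $4$,
$$E\sum_i\Big(\int_{J_i}|a|\Big)^s\le\int_0^1|a(u)|^s\,E\sum_i|J_i|^{s-1}1\{u\in J_i\}\,du\le Cn^{1-s}\|a\|_s^s.$$
Deleting $U_{(i)}$ changes $T_n[a,b]$ by at most $(\int_{J_i}|a|)(\int_{J_i}|b|)$. By the Efron–Stein (1981) inequality, the variance is at most the expected sum of the squared effects of deleting single observations. The Cauchy–Schwarz inequality thus gives
$$E|nT_n[a,b]|\le C\|a\|_2\|b\|_2,\qquad\operatorname{var}(n^{3/2}T_n[a,b])\le C\|a\|_4^2\|b\|_4^2.$$
Take $a=q-q^\circ$ and $b=q+q^\circ$, where $q^\circ$ is a step function close to $q$ in $L^2$ or in $L^4$. Both limit statements follow.

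*Necessity in* (b). By (a), $(\mathrm Q_2)$ holds. Take $n$ odd, and redraw the order statistics $U_{(2i)}$ given the others. The change in $n^2T_n$ is $O_p(n^{1/2})$. It is a sum of conditionally independent symmetric terms $\Phi_i$. Each $\Phi_i$ is the value of
$$\Phi=x_1^2+x_2^2-x_3^2-x_4^2$$
at $n$ times the two old and the two new $X$-spacings adjacent to rank $2i$. By (A.3), $\sum\Phi_i^2=O_p(n)$.

For bounded Lipschitz $\Psi$, the average of $\Psi$ over these quadruples converges in probability to
$$E\Psi\{q(U)\,\Gamma\,(B,1-B,B',1-B')\}.$$
Here $U,B,B'$ are uniform, $\Gamma$ is a sum of two unit exponentials, and all four are independent. For step functions $q$, this follows from the exponential representation of uniform spacings. It extends to general $q$ because replacing $q$ by $q^\circ$ changes either side by at most $C\|q-q^\circ\|_1$.

Letting $\Psi\uparrow\Phi^2$ shows that the corresponding expectation of $\Phi^2$ is finite. That expectation is a positive multiple of $\int q^4$.

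Parts (c) and (d) now follow from (a), (b), (3.1) and Lemma A.5. □

## APPENDIX

**Technical results.** Let $g_J$ be a median of a real function $g$ on an interval $J$. For any number $a$, we have $|a-g(y)|\ge|a-g_J|$ on at least half of $J$. In particular, for $b>0$,
$$\int_J\min\{(g-g_J)^2,b\}\le\frac2{|J|}\int_J\int_J\min[\{g(x)-g(y)\}^2,b]\,dx\,dy.\tag{A.1}$$

**LEMMA A.1.** *Let $g\in L^2(0,1)$ be real, let $0<\gamma<1$, and put $G_n=\sum_{i\le n/2}\{g(U_{(2i)})-g(U_{(2i-1)})\}^2$. Then $G_n=O_p(n^{1-\gamma})$ if and only if $\omega_g(h)=O(h^\gamma)$. The same is true with $o_p$ and $o$.*

**PROOF.** By (2.3), $EG_n\le n^2\int_0^1(1-h)^{n-2}\omega_g(h)\,dh$. This proves sufficiency.

For necessity, take $n=2^k$ with $k\ge1$, and $b>0$. Set
$$\phi(x,y)=\min[\{g(y)-g(x)\}^2,b]\,1\{0<y-x<1/n\},\qquad I=n^2\iint\phi.$$
Let $G'\le G_n$ be the sum of $\phi$ over the pairs. Since $n$ is even, (2.3) and (2.4) give $EG'\ge I/6$ and $EG'^2\le bI+I^2$. By the Paley–Zygmund inequality,
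$$P(G_n\ge I/12)\ge\frac I{144(b+I)}.$$
So $I\ge b/32$ would force $P(G_n\ge b/384)\ge1/4752$. We can therefore choose $b=b_n=O(n^{1-\gamma})$ such that $I<b/32$. In the $o$ case we can choose $b_n=o(n^{1-\gamma})$.

Let $g_k$ equal a median of $g$ on each dyadic interval $J$ of length $1/n$. By (A.1),
$$\int_0^1\min\{(g-g_k)^2,b\}\le4I/n.\tag{A.2}$$
In particular, $g_k\to g$ in measure.

If $J'$ is one of the two halves of $J$, then $|g-g_J|\ge|g_{J'}-g_J|$ on a subset of $J'$ of measure at least $1/(4n)$. Hence (A.2) implies
$$\sum_{J'}\min\{(g_{J'}-g_J)^2,b\}\le16I<b/2.$$
No term of this sum can have been truncated. Thus $d_k=g_{k+1}-g_k$ satisfies $\|d_k\|_2^2\le b/(4n)=O(2^{-k\gamma})$, and $g=g_1+\sum_{k\ge1}d_k$ in $L^2$.

Since $d_k$ is constant on dyadic intervals of length $2^{-k-1}$,
$$\omega_{d_k}(h)\le4\min(1,2^{k+1}h)\|d_k\|_2^2.$$
Also $\omega_{g_1}(h)=O(h)$. Summing square roots and using $0<\gamma<1$ gives $\omega_g(h)^{1/2}=O(h^{\gamma/2})$. In the $o$ case the same sum is $o(h^{\gamma/2})$. □

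**LEMMA A.2.** *Let $X$ be real and $r>0$. For even $n$, let $S_n=n\hat\Lambda_n^*$ be given by (2.11), with any slice sizes $n_j\ge2$. If $S_n-a_n=O_p(n^{2/r})$ for some constants $a_n$, then $x^rP(|X|>x)$ is bounded. If $S_n-a_n=o_p(n^{2/r})$, then $x^rP(|X|>x)\to0$.*

**PROOF.** Let $\varphi(x)=x^rP(|X|>x)$, and suppose that $\ell=\limsup\varphi(x)$ lies in $(0,\infty]$. There is a sequence $x\to\infty$ along which $\varphi(x)\to\ell$ and $\varphi(x/4)\le2\varphi(x)$. When $\ell=\infty$, take points at which $\varphi$ is at least half its running supremum.

Along this sequence, $P(|X|>x/4)\le\kappa P(|X|>x)$ with $\kappa=2\cdot4^r$. Choose even $n$ so that $nP(|X|>x)\to\delta=1/(16\kappa)$.

Let $J_i=(U_{(i-1)},U_{(i+1)})$, as in Section 3. Replace the observation of rank $i$ by a draw $(U_i',X_i')$ from the law of $(U,X)$ given $U\in J_i$, and call the new statistic $S_n^{(i)}$. The old and new ordered samples form an exchangeable pair. Let $\mathcal A_i$ be the event that
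$$|X_{(i)*}|>x,\qquad|X_i'|\le x/4,\qquad\max_{l\ne i}|X_{(l)*}|\le x/4,\qquad|J_i|\ge1/(4n).$$
These events are disjoint.

Consider a given observation with $|X|>x$. With probability at least $1-\kappa\delta-\frac12-o(1)$, all the others have $|X|\le x/4$ and lie more than $1/(4n)$ from it on the $U$ scale. Its replacement then exceeds $x/4$ in absolute value with probability at most $4\kappa\delta+o(1)$. Therefore $\sum_iP(\mathcal A_i)\ge21\delta/64-o(1)$, which eventually exceeds $\delta/4$.

On $\mathcal A_i$ we have $S_n-S_n^{(i)}\ge(3x/4)^2-(x/2)^2>x^2/4$. Hence one of the events
$$\mathcal F=\{|S_n-a_n|>x^2/8\},\qquad\mathcal F_i=\{|S_n^{(i)}-a_n|>x^2/8\}$$
occurs. By disjointness, $\sum_iP(\mathcal A_i\cap\mathcal F)\le P(\mathcal F)$. By exchangeability, and because each point lies in at most two of the $J_i$,
$$\sum_iP(\mathcal A_i\cap\mathcal F_i)\le\sum_iP\{\mathcal F,\ |X_i'|>x,\ |J_i|\ge1/(4n)\}\le8nP(|X|>x)\,P(\mathcal F).$$
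Thus $P(\mathcal F)\ge\delta/8$ eventually. Since $x^2/n^{2/r}\to(\ell/\delta)^{2/r}$, both assertions follow. □

We will use the following consequence of the Paley–Zygmund inequality. For independent symmetric signs $s_i$ and constants $a_i$,
$$P\Big\{\Big|\sum s_ia_i\Big|\ge\tfrac12\Big(\sum a_i^2\Big)^{1/2}\Big\}\ge\frac3{16}.\tag{A.3}$$
So if a sum of conditionally independent symmetric terms is $O_p(n^{1/2})$, the sum of their squares is $O_p(n)$.

Represent $X=\chi(U,\zeta)$ and $\varepsilon=e(U,\zeta)$, with $\zeta$ uniform and independent of $U$. Call a function of $(u,z)$ *simple* if it is bounded and does not vary with $u$ within each of finitely many equal cells. Simple functions are dense in $L^s$ for $1\le s<\infty$.

**LEMMA A.3.** *Let $X$ be real with $EX^2<\infty$. If $n\hat\Lambda_n-a_n=O_p(n^{1/2})$ for some constants $a_n$, then $E\varepsilon^4<\infty$.*

**PROOF.** Keep the $U_i$ and redraw all the $\zeta_i$. The change in $n\hat\Lambda_n$ is $\sum\Phi_i$, where $\Phi_i$ is the value of
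$$\Phi=(x_1-x_2)^2-(x_3-x_4)^2$$
at the old and new members of the $i$th pair. By (A.3), $\sum\Phi_i^2=O_p(n)$.

For bounded Lipschitz $\Psi$, the average of $\Psi$ over these quadruples converges in probability to $E\Psi\{\chi(U,\zeta_1),\dots,\chi(U,\zeta_4)\}$. For simple $\chi$ this is the law of large numbers, because only boundedly many pairs cross a cell boundary. It extends to general $\chi$ because replacing $\chi$ by $\chi^\circ$ changes either side by at most $C\|\chi-\chi^\circ\|_1$ in mean.

Letting $\Psi\uparrow\Phi^2$ gives
$$E\{(\varepsilon_1-\varepsilon_2)^2-(\varepsilon_3-\varepsilon_4)^2\}^2<\infty,\qquad\varepsilon_j=e(U,\zeta_j).$$
This forces $E(\varepsilon^4|U)<\infty$ almost surely. Expanding conditionally on $U$, the expectation equals $4E\varepsilon^4+4EV^2(U)$. □

**LEMMA A.4.** *Suppose that $E|\varepsilon|^4<\infty$. Let $Z_n=n^{-1/2}(A_n-n\Lambda)$, and let $D$ be symmetric.*

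(a) *For every $\delta>0$ there is a simple $e^\circ$, with $\int e^\circ(u,z)\,dz=0$, whose corresponding quantities satisfy $|\sigma^2(D)-\sigma_\circ^2(D)|\le\delta$ and $\limsup_nP(|Z_n-Z_n^\circ|>\delta)\le\delta$.*

(b) *If $e$ is simple and $\psi=\operatorname{tr}\{D(V-\Lambda)\}$, then*
$$E\{e^{i\operatorname{tr}(DZ_n)}\mid U_1,\dots,U_n\}=\exp\Big[in^{-1/2}\sum_l\psi(U_l)-\tfrac12\{\sigma^2(D)-E\psi^2(U)\}\Big]+o_p(1).$$

*Consequently $Z_n\to_dZ$.*

**PROOF.** Approximate $e$ in $L^4$ by a simple function, and center the approximation in $z$. The variance $\sigma^2(D)$ is continuous under this approximation.

The observation omitted when $n$ is odd contributes $o_p(1)$ to $Z_n$. Apart from it, $Z_n$ consists of $n^{-1/2}\sum(\varepsilon_i^{\otimes2}-\Lambda)$ and a normalized sum of conditionally independent, centered products within pairs. By the Cauchy–Schwarz inequality, replacing $e$ by $e^\circ$ changes each part by a quantity with second moment at most
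$$C\|e-e^\circ\|_4^2\,(\|e\|_4+\|e^\circ\|_4)^2.$$
This proves (a).

For (b), we condition on the $U_i$, as Hsing and Carroll do in proving their Theorem 2.3. The conditional mean of $\operatorname{tr}(DZ_n)$ is $n^{-1/2}\sum\psi(U_l)+o(1)$. The pairs contribute independent terms of size $O(n^{-1/2})$. All but boundedly many pairs lie within a cell, so the conditional variance converges in probability to
$$E\operatorname{var}(\varepsilon^TD\varepsilon\mid U)+2E\operatorname{tr}[\{DV(U)\}^2]=\sigma^2(D)-E\psi^2(U).$$
Lindeberg's theorem completes the proof. □

**LEMMA A.5.** *Let $g\in L^2(0,1)$ and $\lambda_n=n^{3/2}\int_0^1(1-h)^n\omega_g(h)\,dh$. Then $\lambda_n$ is bounded if and only if $\omega_g(h)=O(h^{1/2})$. For $0\le\ell<\infty$, $\lambda_n\to\Gamma(3/2)\ell$ if and only if $h^{-1/2}\omega_g(h)\to\ell$.*

**PROOF.** The "if" statements follow from dominated convergence after the substitution $h=t/n$. For the converses, Minkowski's inequality gives
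$$\omega_g(s+t)^{1/2}\le\omega_g(s)^{1/2}+\omega_g(t)^{1/2}.\tag{A.4}$$
Averaging over $s+t=h$ yields $\omega_g(h)\le4h^{-1}\int_0^h\omega_g$. If $\lambda_n$ is bounded, then $\int_0^h\omega_g=O(h^{3/2})$, and so $\omega_g(h)=O(h^{1/2})$.

Now suppose that $\lambda_n\to\Gamma(3/2)\ell$. Substitute $1-h=e^{-s}$ and apply Karamata's Tauberian theorem [Feller (1971), Section XIII.5]. This gives
$$h^{-3/2}\int_0^h\omega_g\to2\ell/3.$$
So the averages of $\omega_g$ over $[(1-\delta)h,h]$ and over $[h,(1+\delta)h]$ are both $\{\ell+O(\delta)+o(1)\}h^{1/2}$. For $s$ in the first interval and $t$ in the second, (A.4) implies
$$\omega_g(t)^{1/2}-C(\delta h)^{1/4}\le\omega_g(h)^{1/2}\le\omega_g(s)^{1/2}+C(\delta h)^{1/4}.$$
Choose $s$ with $\omega_g(s)$ at most the first average, and $t$ with $\omega_g(t)$ at least the second. Let $h\to0$ and then $\delta\to0$. □
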